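# Sensitivity-Assisted ADMM with Small Penalties: Optimal Round Complexity for Weakly Convex Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study consensus ADMM for learning problems with a convex regularizer, an objective bounded below, and local losses whose curvature lies in $[-\mu,L]$, where $0\le\mu\le L$. The standard theory for this class requires a penalty $\rho\ge L$. We show that the correct scale is $\sqrt{\mu L}$.

With a piecewise linear schedule for $1/\rho$, and without momentum or an outer loop, ADMM finds an $\varepsilon$-stationary point in $O(1+\sqrt{L\Delta}/\varepsilon+\sqrt{\mu L}\,\Delta/\varepsilon^2)$ rounds, where $\Delta$ is the initial gap. This is optimal among span methods that use local gradients, Hessians and exact subproblem solves. For $\mu>0$ and small $\varepsilon$, the same bound holds when every subproblem is replaced by one damped tangential predictor step. This requires sensitivity matrices with error $\omega\le\mu^{3/4}L^{1/4}$ over a fixed radius.

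We also locate the convergence threshold for a fixed penalty. For our predictor with error $\omega\le L$, it has order $\max\{\sqrt{\mu L},(\omega^2L)^{1/3}\}$. For exact ADMM with $L\ge1000\mu>0$, it is exactly $\sqrt{\mu L}$.

## 1 Introduction

When training data are spread over several machines, the cost of fitting a common model has two parts: the number of communication rounds, and the work done in each round. In the alternating direction method of multipliers (ADMM) [2], that work is a nonlinear program at every worker.

Krishnamoorthy and Kungurtsev [1] observed that successive programs differ only through a parameter. They proposed to replace most of them by a tangential predictor, which costs one linear solve. In their experiments with neural networks, this sensitivity-assisted ADMM (sADMM) tracks exact ADMM and makes more progress per round than linearized ADMM.

The available theory does not explain such an advantage. For nonconvex losses with $L$-Lipschitz gradients, it takes the penalty $\rho$ to be at least $L$. Exact ADMM then needs order $L\Delta/\varepsilon^2$ rounds in the worst case, as does linearized ADMM (Section 5.3). Sensitivities can improve this order only if $\rho\ll L$. We therefore ask how small the penalty can be, how many rounds a small penalty saves, and whether one linear solve per round keeps the saving.

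**Related work.** The analysis in [1] follows Hong, Luo and Razaviyayn [3]. Other global analyses include [4, 5]. Themelis and Patrinos [6] obtain the condition $\rho>\max\{L,2\mu\}$, which is tight when the regularizer may be an arbitrary nonconvex function. Smaller penalties are covered under convexity or restricted strong convexity conditions on the whole problem [7, 8].

In convex optimization, the geometric mean of the strong convexity and smoothness constants is a classical penalty [9], and stepsizes that vary with the iteration are known to accelerate splitting methods [10]. ADMM with one Newton step per subproblem is analyzed for convex problems in [11, 12].

The rate $\sqrt{\mu L}\,\Delta/\varepsilon^2$ is attained, up to logarithmic terms, by accelerated gradient methods inside a proximal point loop [13, 14]. The convex rate $\sqrt{L\Delta}/\varepsilon$ is attained in [15]. Our contribution is that ADMM and sADMM attain these rates themselves.

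The proofs use the envelope of [6] and a nonconvex form of the residual monotonicity in [19]. Adding a residual term to the augmented Lagrangian is also a known device [20], used there with large penalties. Our lower bound applies the splitting argument of Arjevani and Shamir [18] to the hard functions of Carmon et al. [16].

**Main contribution.** Under the assumptions stated in Sections 2 and 3, we prove three results.

1. With a scheduled penalty, exact ADMM needs $O(1+\sqrt{L\Delta}/\varepsilon+\sqrt{\mu L}\,\Delta/\varepsilon^2)$ rounds (Theorem 1). This improves the leading term by a factor of order $\sqrt{L/\mu}$, and no span method has a better worst-case order (Theorem 4).
2. One linear solve and one gradient per worker and round suffice, with no exact solves or corrector steps. For $N$ workers with sensitivity error $\omega$ over radius $r$, the factor $\sqrt{\mu L}$ is replaced by $\max\{\sqrt{\mu L},(\omega^2L)^{1/3},\sqrt N\varepsilon/r\}$ (Theorem 1).
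3. For a fixed penalty, the first two terms of this maximum give the convergence threshold up to constants. For exact ADMM with $L\ge1000\mu>0$, the residuals vanish on every problem if and only if $\rho>\sqrt{\mu L}$ (Theorems 2 and 3).

## 2 Problem formulation

Worker $i$ holds a loss $J_i:\mathbb R^n\to\mathbb R$, and the master holds a regularizer $h$. The learning problem is

$$\min_{z\in\mathbb R^n}\ \Phi(z):=h(z)+\frac1N\sum_{i=1}^N J_i(z).\tag{1}$$

We write $|\cdot|$ for the Euclidean norm. A point $z$ is *$\varepsilon$-stationary* if $\operatorname{dist}(0,\partial\Phi(z))\le\varepsilon$.

**Assumption 1.** The function $h$ is proper, closed and convex, and $\Phi^*:=\inf\Phi>-\infty$. Each $J_i$ is differentiable. For some $0\le\mu\le L$ with $L>0$, the functions $J_i+\frac\mu2|\cdot|^2$ and $\frac L2|\cdot|^2-J_i$ are convex.

One round of consensus ADMM with penalty $\rho>\mu$ is

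$$x_0^{k+1}=\arg\min_z\ h(z)+\frac1N\sum_i\Big[\lambda_i^{k\mathsf T}(x_i^k-z)+\frac\rho2|x_i^k-z|^2\Big],\tag{2a}$$

$$x_i^{k+1}=\arg\min_z\ J_i(z)+\lambda_i^{k\mathsf T}(z-x_0^{k+1})+\frac\rho2|z-x_0^{k+1}|^2,\tag{2b}$$

$$\lambda_i^{k+1}=\lambda_i^k+\rho(x_i^{k+1}-x_0^{k+1}).\tag{2c}$$

After any such round,

$$\lambda_i^k=-\nabla J_i(x_i^k).\tag{3}$$

We impose (3) at $k=0$ as well. The state of the method is then $x=(x_1,\dots,x_N)$.

Give the state space the inner product $\langle a,b\rangle=\frac1N\sum_i a_i^{\mathsf T}b_i$ and the associated norm $\|\cdot\|$. Let $f(x)=\frac1N\sum_iJ_i(x_i)$, so that $\nabla f(x)=(\nabla J_i(x_i))_i$. Let $g(y)=h(z)$ if $y=(z,\dots,z)$, and $g(y)=+\infty$ otherwise. Under (3), the master solves

$$E_\rho(x):=\min_y\ f(x)+\langle\nabla f(x),y-x\rangle+\frac\rho2\|y-x\|^2+g(y).\tag{4}$$

If $y=(x_0,\dots,x_0)$ is the minimizer, define the residuals

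$$v_\rho(x)=y-x,\qquad G_\rho(x)=\rho\|v_\rho(x)\|.$$

The optimality condition of (4) is

$$-\nabla f(x)-\rho v_\rho(x)\in\partial g(y).\tag{5}$$

The average of the blocks in (5) belongs to $\partial h(x_0)$. Since each $\nabla J_i$ is $L$-Lipschitz,

$$\operatorname{dist}(0,\partial\Phi(x_0))\le(\rho+L)\|v_\rho(x)\|.\tag{6}$$

## 3 Sensitivity-assisted ADMM with small penalties

We allow the sensitivity matrices to be inexact.

**Assumption 2.** There are $\omega\in[0,L]$ and $r\in(0,\infty]$ such that, in every round, worker $i$ has a matrix $H_i^k$ satisfying

$$|\nabla J_i(x_i^k+s)-\nabla J_i(x_i^k)-H_i^ks|\le\omega|s|\qquad\text{whenever }|s|\le r.\tag{7}$$

Subproblem (2b) has the parameter $(x_0,\lambda_i)$. By (3), the point $x_i^k$ solves it exactly at the parameter $(x_i^k,\lambda_i^k)$. We apply the tangential predictor of [1] from that parameter towards $(x_0^{k+1},\lambda_i^k)$, and then restore (3):

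$$\begin{aligned}
\alpha_k&=\min\Big\{1,\ \frac{r}{2\max_i|x_0^{k+1}-x_i^k|}\Big\},\\
x_i^{k+1}&=x_i^k+\alpha_k\,\rho\,(H_i^k+\rho I)^{-1}(x_0^{k+1}-x_i^k),\\
\lambda_i^{k+1}&=-\nabla J_i(x_i^{k+1}).
\end{aligned}\tag{8}$$

The last line absorbs the prediction error into the multiplier. Thus every predictor starts on the solution manifold, and no corrector is needed.

To treat both methods together, we set $\omega=0$, $r=\infty$ and $\alpha_k=1$ for exact ADMM. Consider a penalty satisfying

$$\rho>0,\qquad\rho\ge8\max\{\sqrt{\mu L},\ (\omega^2L)^{1/3}\}.\tag{9}$$

Assumption 1 and (7) give $s^{\mathsf T}H_i^ks\ge-(\mu+\omega)|s|^2\ge-\frac\rho4|s|^2$. Hence $\rho(H_i^k+\rho I)^{-1}$ exists and has norm at most $4/3$, and each step in (8) has length at most $r$.

For a step from $x$ to $x^+$, write

$$d=x^+-x,\qquad\gamma=\frac{\nabla f(x^+)-\nabla f(x)}\rho,\qquad v=v_\rho(x).$$

Both methods then satisfy

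$$d+\gamma=\alpha v+e,\qquad\|e\|\le\frac\omega\rho\|d\|.\tag{10}$$

The algorithm lowers the penalty gradually, holds it at a floor, and raises it again once the residual is small.

**Algorithm 1.** The inputs are $z^0\in\operatorname{dom}h$, a tolerance $\varepsilon>0$, and $\mu,L,\omega,r$. Set

$$\bar\rho=8\max\Big\{\sqrt{\mu L},\ (\omega^2L)^{1/3},\ \frac{\sqrt N\varepsilon}r\Big\},\qquad\rho_0=\max\{2L,\bar\rho\},$$

with $1/\bar\rho=\infty$ if $\bar\rho=0$. Start in phase I with $x_i^0=z^0$ and (3). For $k=0,1,\dots$:

1. The master computes (2a) with penalty $\rho_k$, and $G_k=G_{\rho_k}(x^k)$.
2. If $G_k\le\varepsilon/3$, switch permanently to phase II.
3. In phase II, if $\rho_k=\rho_0$, return $x_0^{k+1}$.
4. The workers perform (8), or (2b)–(2c) in the exact version, with penalty $\rho_k$.
5. Update the penalty by

$$\frac1{\rho_{k+1}}=\begin{cases}\min\Big\{\dfrac1{\bar\rho},\ \dfrac1{\rho_k}+\dfrac{\alpha_k}{80L}\Big\}&\text{in phase I},\\[2mm]\max\Big\{\dfrac1{\rho_0},\ \dfrac1{\rho_k}-\dfrac1{8L}\Big\}&\text{in phase II}.\end{cases}$$

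## 4 Convergence properties

The method runs with penalty $\rho$, but we measure its progress with the augmented Lagrangian of penalty $\rho+2L$:

$$W_\rho(x):=E_\rho(x)+L\|v_\rho(x)\|^2.$$

Large positive curvature can increase $E_\rho$, but it shrinks the residual. Negative curvature can increase the residual, at a cost in $W_\rho$ of order $(\mu L/\rho)\|d\|^2$. The available descent has order $\rho\|d\|^2$. These balance at $\rho^2\approx\mu L$.

In Lemma 1 and in the proofs below, *scaled units* means that $f$ and $g$, and hence $\Phi^*$, have been divided by the current penalty. The penalty is then $1$, and the constants become

$$m=\mu/\rho,\qquad\ell=L/\rho,\qquad w=\omega/\rho.$$

Since $m,w\le\ell$, condition (9) gives

$$m\ell\le\tfrac1{64},\qquad m\le\tfrac18,\qquad w^2\ell\le\tfrac1{512},\qquad w\le\tfrac18.\tag{11}$$

**Lemma 1.** *Let Assumption 1 hold, and use scaled units. For arbitrary $x,x^+$, put $\chi=\langle d,\gamma\rangle$, $u=v_1(x^+)-v$ and $B=f(x)-f(x^+)+\langle\nabla f(x^+),d\rangle$. Define the quadratic forms*

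$$P=m\ell\|d\|^2+(\ell-m)\chi-\|\gamma\|^2,\qquad R(d,\gamma)=\frac{\|\gamma+md\|^2}{2(\ell+m)}-\frac m2\|d\|^2=\frac\chi2-\frac P{2(\ell+m)}.$$

*Then the following hold.*

*(a) $R\le B\le\chi-R$. In particular,*

$$P\ge0,\qquad B\ge-\tfrac m2\|d\|^2,\qquad\chi\ge-m\|d\|^2,\qquad\|\gamma\|^2\le\ell\chi+2m\ell\|d\|^2.$$

*(b) $Q:=-\langle d+u,\gamma+u\rangle\ge0$.*

*(c) $E_1(x^+)-E_1(x)\le-B+\langle\gamma-d,v\rangle+\frac12\|d\|^2-\frac12\|d+u\|^2$.*

*(d) $E_1(x)\ge\Phi^*+\frac{1-\ell}2\|v\|^2$.*

*Proof.* (a) A convex function $\phi$ with $\beta$-Lipschitz gradient satisfies [21, Theorem 2.1.5]

$$\phi(a)\ge\phi(b)+\langle\nabla\phi(b),a-b\rangle+\frac1{2\beta}\|\nabla\phi(a)-\nabla\phi(b)\|^2.$$

Apply this in both directions to $f+\frac m2\|\cdot\|^2$, with $\beta=\ell+m$. This gives $R\le B\le\chi-R$ and the first three consequences. The last follows from $P\ge0$ and $-m\chi\le m^2\|d\|^2\le m\ell\|d\|^2$.

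(b) The minimizers $y,y^+$ in (4) differ by $d+u$. Their subgradients in (5) differ by $-\gamma-u$. The claim is monotonicity of $\partial g$.

(c) The objective of (4) at $x^+$ is $1$-strongly convex. Evaluating it at $y=x^++v-d$ gives

$$E_1(x^+)\le f(x^+)+\langle\nabla f(x^+),v-d\rangle+\tfrac12\|v-d\|^2+g(y)-\tfrac12\|d+u\|^2.$$

Subtract $E_1(x)$.

(d) Use $f(y)\le f(x)+\langle\nabla f(x),v\rangle+\frac\ell2\|v\|^2$ and $f(y)+g(y)\ge\Phi^*$. ∎

**Lemma 2 (descent).** *Let $\rho>0$, $\rho\ge8\sqrt{\mu L}$ and $\alpha\in(0,1]$. If $d+\gamma=\alpha v+e$ for some $e$, then*

$$\alpha\big(W_\rho(x^+)-W_\rho(x)\big)\le-\frac{\rho\alpha^2}{12}\|v\|^2-\frac\rho8\|d\|^2+(3\rho+L)\|e\|^2.\tag{12}$$

*If (9) and (10) hold, then*

$$W_\rho(x^+)\le W_\rho(x)-\frac{\alpha\rho}{12}\|v\|^2,\qquad\|d\|\le\frac43\alpha\|v\|,\qquad\|v_\rho(x^+)\|^2\le\frac32\|v\|^2.$$

*Proof.* Use scaled units. Lemma 1(b) reads $\|u\|^2+\alpha\langle u,v\rangle+\langle u,e\rangle+\chi\le0$. Therefore

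$$\alpha\big(\|v+u\|^2-\|v\|^2\big)\le-2\chi-2\langle u,e\rangle-\|u\|^2\le-2\chi+\|e\|^2.\tag{13}$$

Multiply Lemma 1(c) by $\alpha$, and use $B\ge-\frac m2\|d\|^2$ and $\alpha v=d+\gamma-e$. Adding $\ell$ times (13) gives

$$\alpha(W^+-W)\le\frac{m-1}2\|d\|^2+\|\gamma\|^2+\langle d-\gamma,e\rangle-2\ell\chi+\ell\|e\|^2.$$

By Lemma 1(a) and Young's inequality,

$$-2\ell\chi\le-2\|\gamma\|^2+\tfrac1{16}\|d\|^2,\qquad\langle d-\gamma,e\rangle\le\tfrac18\|d\|^2+\tfrac12\|\gamma\|^2+\tfrac52\|e\|^2.$$

Since $m\le1/8$, we obtain

$$\alpha(W^+-W)\le-\tfrac14\|d\|^2-\tfrac12\|\gamma\|^2+(\tfrac52+\ell)\|e\|^2.$$

Cauchy–Schwarz gives $\alpha^2\|v\|^2\le12\big(\frac18\|d\|^2+\frac12\|\gamma\|^2+\frac12\|e\|^2\big)$, and (12) follows.

Now assume (9) and (10). By (11), $(3+\ell)w^2\le1/8$, which proves the descent inequality. Next,

$$\alpha\langle v,d\rangle=\|d\|^2+\chi-\langle e,d\rangle\ge(1-m-w)\|d\|^2\ge\tfrac34\|d\|^2,$$

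which bounds $d$. Finally, the right side of (13) is at most $(2m+w^2)\|d\|^2\le\frac12\alpha^2\|v\|^2$. ∎

**Lemma 3 (lowering the penalty).** *Assume (9), (10) and $\rho\le2L$. If $\frac1\rho\le\frac1{\rho'}\le\frac1\rho+\frac\alpha{80L}$, then*

$$W_{\rho'}(x^+)\le W_\rho(x)-\frac{\alpha\rho}{24}\|v\|^2.$$

*Proof.* Let $a=v_\rho(x^+)$ and $a'=v_{\rho'}(x^+)$. By (5) and monotonicity, $\langle a'-a,\rho'a'-\rho a\rangle\le0$. Cauchy–Schwarz then gives

$$(\|a'\|-\|a\|)(\rho'\|a'\|-\rho\|a\|)\le0.$$

Hence $\|a'\|\le t\|a\|$, where $t=\rho/\rho'\ge1$. Also $E_{\rho'}\le E_\rho$ by (4). We have $t-1\le\alpha\rho/(80L)$ and $t+1\le81/40$, so

$$W_{\rho'}(x^+)-W_\rho(x^+)\le L(t^2-1)\cdot\tfrac32\|v\|^2\le\frac{\alpha\rho}{24}\|v\|^2.$$

Combine this with Lemma 2. ∎

For $\rho\ll L$, bound (6) exceeds $G_\rho$ by a large factor. The next lemma lets us remove that factor by returning to a large penalty.

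**Lemma 4 (raising the penalty).** *Assume (9), (10), $\alpha=1$ and $\rho\le2L$. If $\frac1\rho-\frac1{8L}\le\frac1{\rho'}\le\frac1\rho$, then*

$$G_{\rho'}(x^+)^2\le\Big(1+\frac{6\mu}\rho+\frac{6\omega^2}{\rho^2}\Big)G_\rho(x)^2.$$

*Proof.* Use scaled units. Put $t=\rho'/\rho$ and $q=t\,v_t(x^+)$. Since $v=d+\gamma-e$, the two master solutions differ by $q/t-(\gamma-e)$, and their subgradients differ by $(d-e)-q$. Monotonicity gives

$$\langle q-t(\gamma-e),\ q-(d-e)\rangle\le0.$$

For any vectors, $2\langle q-a,q-b\rangle=\|q\|^2-\|a\|^2-\|b\|^2+\|q-a-b\|^2$. Consequently,

$$\|q\|^2\le\|d-e\|^2+t^2\|\gamma-e\|^2=\|v\|^2-2\chi+\|e\|^2+(t^2-1)\|\gamma-e\|^2.$$

We have $\ell\ge1/2$ and $t\le(1-\frac1{8\ell})^{-1}$, so $t^2-1\le\frac1{2\ell}$. By Lemma 1(a), the last term is at most

$$\frac{\|\gamma\|^2+\|e\|^2}\ell\le\chi+2m\|d\|^2+2\|e\|^2.$$

Thus $\|q\|^2\le\|v\|^2+3(m+w^2)\|d\|^2$. Conclude with $\|d\|\le\frac43\|v\|$. ∎

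**Theorem 1 (round complexity).** *Let Assumption 1 hold, and also Assumption 2 if the predictor is used. Put $\Delta=\Phi(z^0)-\Phi^*$. Algorithm 1 returns an $\varepsilon$-stationary point of (1) after at most*

$$1+\frac{372\sqrt{L\Delta}}\varepsilon+\frac{432\,\bar\rho\,\Delta}{\varepsilon^2}$$

*rounds. For exact ADMM, $\bar\rho=8\sqrt{\mu L}$. The same value applies to the predictor whenever $\omega\le\mu^{3/4}L^{1/4}$ and $\sqrt N\varepsilon/r\le\sqrt{\mu L}$.*

*Proof.* All penalties satisfy (9). If the penalty ever changes, then $\rho_0=2L$ and all penalties are at most $2L$.

*Phase I.* At $x=x^0$, the objective of (4) is $\rho_0$-strongly convex and takes the value $\Phi(z^0)$ at $y=x^0$. Hence $E_{\rho_0}(x^0)\le\Phi(z^0)-\frac{\rho_0}2\|v_{\rho_0}(x^0)\|^2$. As $\rho_0\ge2L$, this gives $W_{\rho_0}(x^0)\le\Phi(z^0)$. By Lemma 1(d), $W_\rho\ge\Phi^*$ everywhere. Lemmas 2 and 3 therefore yield

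$$\sum_{k\text{ in phase I}}\frac{\alpha_kG_k^2}{24\rho_k}\le\Delta,\qquad\text{where each }G_k>\varepsilon/3.$$

There are three kinds of rounds.

- If $\alpha_k<1$, then $\alpha_kG_k/\rho_k\ge r/(2\sqrt N)\ge4\varepsilon/\bar\rho$. The round contributes at least $\varepsilon^2/(18\bar\rho)$.
- If $\alpha_k=1$ and $\rho_k=\bar\rho$, the round contributes at least $\varepsilon^2/(216\bar\rho)$.
- The $j$-th round with $\alpha_k=1$ and $\rho_k>\bar\rho$ has $1/\rho_k\ge j/(80L)$. It contributes at least $j\varepsilon^2/(216\cdot80L)$.

Thus phase I has at most $K_{\rm I}\le186\sqrt{L\Delta}/\varepsilon+216\bar\rho\Delta/\varepsilon^2$ rounds.

*Phase II.* Let $\rho_*$ be the penalty at the switch. The number of further worker updates is

$$K_{\rm II}=\big\lceil8L(1/\rho_*-1/\rho_0)\big\rceil\le\min\{K_{\rm I},\ 8L/\rho_*\}.$$

As long as $G_k\le2\varepsilon/3$, we have $\max_i|x_0^{k+1}-x_i^k|\le\sqrt NG_k/\rho_k\le r/2$, so $\alpha_k=1$. By Lemma 4, $G_k^2$ then grows in total by a factor of at most

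$$\exp\Big(48\Big(\frac{\mu L}{\rho_*^2}+\frac{\omega^2L}{\rho_*^3}\Big)\Big)\le\exp\Big(\frac{48}{64}+\frac{48}{512}\Big)<4.$$

By induction, $G_k\le2\varepsilon/3$ throughout phase II. At termination $\rho_k\ge2L$, so (6) is at most $\frac32G_k\le\varepsilon$. The total number of rounds is at most $2K_{\rm I}+1$. ∎

We next consider a fixed penalty and an arbitrary initial state.

**Theorem 2 (fixed penalty).** *Under Assumption 1, $\sum_k\|v_\rho(x^k)\|^2<\infty$ in each of the following cases:*

*(a) the predictor (8), under Assumption 2 and (9);*

*(b) exact ADMM with $\rho>\mu+\sqrt{\mu L}$;*

*(c) exact ADMM with $\rho>\sqrt{\mu L}$, if $L\ge1000\mu$.*

*In these cases $x_0^{k+1}-x_i^k\to0$ and $\operatorname{dist}(0,\partial\Phi(x_0^k))\to0$.*

*Proof.* The last claim follows from the first and (6).

(a) Lemma 2 gives $\sum_k\alpha_k\|v_\rho(x^k)\|^2<\infty$. A round with $\alpha_k<1$ contributes at least $r^2/(4N)$, so there are finitely many such rounds.

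(b) Use scaled units, and attach the index $k$ to the quantities of Lemma 1 for the pair $(x^k,x^{k+1})$. Now $v_k=d_k+\gamma_k$, so

$$(1-m)\|d_k\|\le\|v_k\|\le(1+\ell)\|d_k\|.$$

The definition of $Q_k$ becomes

$$Q_k+\tfrac12\|u_k\|^2+\tfrac12\big(\|v_{k+1}\|^2-\|v_k\|^2\big)=-\chi_k.\tag{14}$$

Put $c=\ell-m$ and $U_k=E_1(x^k)+\frac c2\|v_k\|^2$. By Lemma 1(d),

$$U_k\ge\Phi^*+\tfrac{1-m}2\|v_k\|^2.\tag{15}$$

Lemma 1(c), identity (14) and the definition of $P_k$ give

$$U_{k+1}-U_k\le-(1-m\ell)\|d_k\|^2-P_k-cQ_k-\tfrac{1+c}2\|u_k\|^2-B_k-\langle d_k,u_k\rangle.\tag{16}$$

Assumption 1 remains true when $\mu$ and $L$ are enlarged. In case (b) we may therefore suppose that $0<m<1/2$ and $m\ell=(1-m)^2$. Then $1+c=(1-m)/m$. Drop $P_k$ and $Q_k$ in (16), bound $B_k$ by Lemma 1(a), and maximize over $u_k$. This gives

$$U_{k+1}-U_k\le-\Big(1-m\ell-\frac m2-\frac1{2(1+c)}\Big)\|d_k\|^2=-\frac{m(2-m)(1-2m)}{2(1-m)}\|d_k\|^2.$$

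Together with (15), this proves (b).

(c) By (b), we may assume $\rho\le\mu+\sqrt{\mu L}$. With the original constants, we then have $\ell>30$ and $m\ell<1$. We control the last two terms of (16) by applying Lemma 1 across two rounds. Write

$$\delta=d_{k+1}-d_k,\qquad S_k=Q_k+\|u_k\|^2,$$

and note that $\gamma_{k+1}-\gamma_k=u_k-\delta$.

Apply Lemma 1(b) to $(x^k,x^{k+2})$. The parallelogram identity gives

$$\langle\delta+u_{k+1}-u_k,\ \delta-u_{k+1}\rangle\le2Q_k+2Q_{k+1}.$$

The left side is at least $\frac12\|\delta\|^2-\|u_k\|^2-\frac32\|u_{k+1}\|^2$. Hence

$$\|\delta\|^2\le4(S_k+S_{k+1}).\tag{17}$$

Let $B'$ be the quantity $B$ for $(x^k,x^{k+2})$. By definition,

$$B_k+\langle d_k,\gamma_{k+1}-\gamma_k\rangle=B'-B_{k+1}-\chi_k.$$

Lemma 1(a) and the parallelogram identity give

$$B'\ge2R_k+2R_{k+1}-R(\delta,u_k-\delta),\qquad B_{k+1}\le\chi_{k+1}-R_{k+1}.$$

Moreover $R(\delta,u_k-\delta)\le\frac12(\|u_k\|^2+\|\delta\|^2)$. Expressing $R_k,R_{k+1}$ through $P_k,P_{k+1}$, we obtain

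$$-B_k-\langle d_k,\gamma_{k+1}-\gamma_k\rangle\le\frac{P_k+2P_{k+1}}\ell-\frac{\chi_{k+1}}2+\frac{\|u_k\|^2+\|\delta\|^2}2.$$

Add the identity $-\langle d_k,\delta\rangle=\frac12(\|\delta\|^2+\|d_k\|^2-\|d_{k+1}\|^2)$. Using (17), and (14) at index $k+1$, gives

$$\begin{aligned}-B_k-\langle d_k,u_k\rangle\le{}&\frac{P_k+2P_{k+1}}\ell+5(S_k+S_{k+1})\\&+\tfrac14\big(\|v_{k+2}\|^2-\|v_{k+1}\|^2\big)-\tfrac12\big(\|d_{k+1}\|^2-\|d_k\|^2\big).\end{aligned}$$

Define

$$V_k=U_k+\tfrac12\|d_k\|^2-\tfrac14\|v_{k+1}\|^2-\tfrac2\ell P_k-5S_k.$$

Since $\ell>30$ and $c>29$, inequality (16) now yields

$$V_{k+1}-V_k\le-(1-m\ell)\|d_k\|^2-\big(1-\tfrac3\ell\big)P_k-\big(\tfrac c2-10\big)S_k\le-(1-m\ell)\|d_k\|^2.$$

It remains to bound the nonincreasing sequence $V_k$ from below. If $v_k$ is bounded, so are $d_k,\gamma_k,u_k$, and (15) suffices.

Otherwise $\|v_{k+1}\|\ge\|v_k\|$ for infinitely many $k$. At such an index, (14) gives $\chi_k\le0$ and $S_k\le2m\|d_k\|^2$. It follows that

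$$P_k+\|\gamma_k\|^2\le\|d_k\|^2,\qquad\|v_{k+1}\|^2\le\|v_k\|^2-2\chi_k=\|d_k\|^2+\|\gamma_k\|^2\le2\|d_k\|^2.$$

Therefore, by (15),

$$V_k\ge\Phi^*+\Big(\frac{(1-m)^3}2-\frac2\ell-10m\Big)\|d_k\|^2\ge\Phi^*.$$

So $V_k$ is bounded below in both cases, and $\sum_k\|d_k\|^2<\infty$. ∎

## 5 Implementation aspects

### 5.1 Choice of the sensitivity matrices

Suppose that the Hessians are $M$-Lipschitz and $H_i^k=\nabla^2J_i(x_i^k)$. Then (7) holds with $\omega=Mr/2$. If $\sqrt NM\varepsilon\le L^2$, the choice $r^5=N^{3/2}\varepsilon^3/(M^2L)$ has $\omega\le L$. Theorem 1 then gives

$$O\Big(1+\frac{\sqrt{L\Delta}}\varepsilon+\frac{\sqrt{\mu L}\,\Delta}{\varepsilon^2}+\frac{(NM^2L)^{1/5}\Delta}{\varepsilon^{8/5}}\Big)$$

rounds. For $\mu>0$, replacing all nonlinear programs by linear solves adds only a lower-order term.

The exact Hessian is not required. For a least-squares loss $J_i=\frac12|F_i|^2$, suppose that $\sum_jF_{ij}\nabla^2F_{ij}$ has norm at most $\mu$ everywhere, and that the Gauss–Newton matrix is $M$-Lipschitz. Then $J_i$ has curvature at least $-\mu$, and the Gauss–Newton matrix satisfies (7) with $\omega=\mu+Mr/2$.

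### 5.2 The original sADMM with a fixed tolerance

The algorithm of [1] keeps the update (2c) and solves (2b) up to a gradient residual $\zeta_i^{k+1}$ of norm at most $D$. For $k\ge1$ it therefore has $\lambda^k=-\nabla f(x^k)+\zeta^k$.

Let $\hat y$ be its master solution, and let $y$ be the minimizer in (4) at $x^k$. Then $d+\gamma=v+e$ with

$$e=(\hat y-y-\zeta^k/\rho)+\zeta^{k+1}/\rho.$$

The identity minus a proximal map is nonexpansive, so $\|e\|\le2D/\rho$. Summing (12) shows that, for every positive $\rho\ge8\sqrt{\mu L}$,

$$\frac1K\sum_{k=1}^KG_\rho(x^k)^2\le\frac{12\rho\,(W_\rho(x^1)-\Phi^*)}K+48\Big(3+\frac L\rho\Big)D^2.$$

Thus the unmodified algorithm also has a guarantee at small penalties, up to an error floor set by $D$.

### 5.3 Comparison with linearized ADMM

Linearized ADMM replaces $J_i$ in (2b) by its linearization plus $\frac\tau2|z-x_i^k|^2$. Take constant $\rho$ and $\tau$, $h=0$, and identical workers. Then (2a) gives $x_0^{k+1}=x_i^k+\lambda_i^k/\rho$, and the worker update is gradient descent with step $1/(\rho+\tau)$. Convergence on $J_i(z)=Lz^2/2$ forces $\rho+\tau>L/2$.

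Now take a Huber loss with curvature $\mu>0$ near the origin and slope $2\varepsilon$ elsewhere. Start at height $\Delta\gg\varepsilon^2/\mu$. On the linear part, each round lowers the loss by $4\varepsilon^2/(\rho+\tau)$. Hence $\Omega(L\Delta/\varepsilon^2)$ rounds are needed. Exact ADMM lowers the same loss by $4\varepsilon^2/\rho$ per round, so it has the same limitation when $\rho\ge L$.

Both losses satisfy Assumption 2 with $\omega=\mu$ and $r=\infty$. On that class, Algorithm 1 improves the worst case by a factor of order $\sqrt{L/\mu}$.

## 6 Worst-case examples

### 6.1 Divergence below the penalty thresholds

**Theorem 3.** *Fix $\rho>0$. In each case below there is a quadratic problem with $N=n=2$ and $h=0$ that satisfies Assumption 1 and has the stated property.*

*(a) If $\rho<\sqrt{\mu L}$, exact ADMM has unbounded residuals from a consensus starting point, although $\Phi$ and the subproblems are strongly convex.*

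*(b) If $\rho=\sqrt{\mu L}>\mu$, exact ADMM has a constant nonzero residual from some starting point.*

*(c) If $\omega\le L$ and $\rho\le\frac18(\omega^2L)^{1/3}$, the predictor (8) has unbounded residuals from a consensus starting point. Here the losses are convex, and the sensitivity matrices are constant, symmetric and satisfy Assumption 2 with $r=\infty$.*

On quadratics, (8) with exact Hessians and $r=\infty$ is exact ADMM. Thus (a) and (b) apply to the predictor too.

*Proof.* Use scaled units, and let

$$H=\begin{pmatrix}a&b\\b&\theta\end{pmatrix},\qquad\hat H=\begin{pmatrix}a&b'\\b'&\theta\end{pmatrix},\qquad\Sigma=\begin{pmatrix}-1&0\\0&1\end{pmatrix}.$$

The two losses are the quadratic forms with Hessians $H$ and $\Sigma H\Sigma$. The sensitivity matrices are $\hat H$ and $\Sigma\hat H\Sigma$. Then $\nabla^2\Phi=\operatorname{diag}(a,\theta)$.

States of the form $(x_1,x_2)=(\xi,\Sigma\xi)$ are invariant. On them, the first block of $v$ is $-A\xi$ and the iteration is $\xi^+=Z\xi$, where

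$$A=\begin{pmatrix}1&0\\b&\theta\end{pmatrix},\qquad Z=I-(I+\hat H)^{-1}A,\qquad\det Z=1+\frac{bb'-a\theta-1-\theta}{\det(I+\hat H)}.\tag{18}$$

Suppose $b'\theta\ne0$ and $\det Z>1$. The consensus point $\xi=(0,1)$ is not an eigenvector of $Z$, so $\xi$ and $Z\xi$ span the plane. A bounded orbit of $\xi$ would then make all powers of $Z$ bounded, contradicting $\det Z>1$. As $A$ is invertible, the residuals are unbounded.

(a) By decreasing $\mu$ if necessary, assume $m<1<m\ell$. Choose

$$0<\theta<m\ell-1,\qquad a=\ell-m-\theta>0,\qquad b'=b=\sqrt{a\theta+m\ell}.$$

Then $H$ has eigenvalues $\ell$ and $-m$, and (18) gives $\det Z>1$.

(b) Take $\theta=0$, $a=\ell-m$ and $b=b'=1$. The eigenvalues are again $\ell$ and $-m$, and $\Phi\ge0$. The first row of $(I+H)^{-1}A$ vanishes. Hence $\xi_1$ is constant, and so is $A\xi=(\xi_1,\xi_1)$.

(c) Here $\ell\ge8$ and $w^2\ell\ge512$. Take

$$\theta=1,\qquad a=\ell-1,\qquad b=\sqrt{\ell-1},\qquad b'=b+3/b.$$

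Then $H$ has eigenvalues $0$ and $\ell$, and $\hat H-H$ has norm $3/b\le w$. The numerator in (18) equals $1$. The denominator equals $\ell-5-9/(\ell-1)>0$. ∎

### 6.2 A lower bound on the number of rounds

We use a model in the style of [18], with $h=0$. In a *span method*, every worker initially holds the zero vector. Between rounds, worker $i$ may apply finitely many of the following operations to vectors $z,s$ that it holds:

- form linear combinations;
- compute $\nabla J_i(z)$ or $\nabla^2J_i(z)s$;
- compute $(\nabla^2J_i(z)+\tau I)^{-1}s$, when the inverse exists;
- minimize $J_i+\frac\tau2|\cdot-z|^2$, for any $\tau>\mu$.

In each round, all vectors are shared. The output is a linear combination of the vectors held. Algorithm 1 with $z^0=0$, using exact solves or exact Hessians, is a span method.

**Theorem 4.** *There is a universal $c_0>0$ with the following property. For all $0\le\mu\le L$ and $L,\Delta,\varepsilon>0$, there is a two-worker problem, in a suitable dimension, on which every span method needs at least*

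$$c_0\Big(\frac{\sqrt{L\Delta}}\varepsilon+\frac{\sqrt{\mu L}\,\Delta}{\varepsilon^2}\Big)-2$$

*rounds to output an $\varepsilon$-stationary point. The problem satisfies Assumption 1 and $\Phi(0)-\Phi^*\le\Delta$. Its exact Hessians satisfy Assumption 2 with $\omega=\mu$ and $r=\infty$.*

*Proof.* We use two chain functions. The first is

$$\Psi(z)=\frac{(z_1-1)^2}{2T}+\frac12\sum_{j=1}^{T-1}(z_{j+1}-z_j)^2,\qquad z\in\mathbb R^T.$$

Its initial gap is $1/(2T)$. For the vector $q_j=T+j-1$, direct calculation gives $q^{\mathsf T}\nabla\Psi(z)=z_T-1$. Thus $|\nabla\Psi(z)|\ge1/(2T^{3/2})$ whenever $z_T=0$.

The second, for $0<\nu\le1$ and $z\in\mathbb R^{T+1}$, is

$$\Psi(z)=\frac{\sqrt\nu}2(z_1-1)^2+\frac12\sum_{j=1}^T(z_{j+1}-z_j)^2+\nu\sum_{j=1}^T\Upsilon(z_j),\qquad\Upsilon(t)=120\int_1^t\frac{s^2(s-1)}{1+s^2}\,ds.$$

We use three facts from [16], as collected in [17, Proposition 3.11]:

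- $|\Upsilon''|\le360$;
- $\Psi(0)-\inf\Psi\le\sqrt\nu/2+10\nu T$;
- $|\nabla\Psi(z)|\ge\nu^{3/4}/4$ whenever $z_T=z_{T+1}=0$.

We take $\nu=\mu/(360L)$.

*Splitting.* Write either function as $\frac12(\Psi_1+\Psi_2)$. The function $\Psi_1$ contains twice the first term and twice the differences with even $j$. The function $\Psi_2$ contains twice the differences with odd $j$. Both contain the sum involving $\Upsilon$, if present. Set

$$J_i(z)=\frac{L\sigma^2}5\Psi_i(z/\sigma).$$

The quadratic part of $J_i$ has curvature in $[0,4L/5]$, and the remainder has curvature in $[-\mu/5,\mu/5]$. This verifies both assumptions.

Each $J_i$ is separable over blocks of at most two consecutive coordinates. Its gradient at zero vanishes outside the first coordinate. Consequently, all local work between two rounds extends the support by at most one coordinate. After $K$ rounds, the output is supported on the first $K+1$ coordinates. The gradient bounds above therefore apply unless $K\ge T-1$.

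*Scaling.* For the first chain, take $\sigma=20\varepsilon T^{3/2}/L$. The gradient bound becomes $2\varepsilon$, and the gap is $40\varepsilon^2T^2/L$. We may choose

$$T=\big\lfloor\sqrt{L\Delta/40}\,/\varepsilon\big\rfloor.$$

For the second chain, suppose $\varepsilon^2\le10^{-6}\mu\Delta$ and take $\sigma=40\varepsilon/(L\nu^{3/4})$. The gradient bound is again $2\varepsilon$. The gap is at most

$$\frac{160\varepsilon^2}{L\nu}+\frac{3200\varepsilon^2T}{L\sqrt\nu}\le\Delta\qquad\text{for}\quad T=\Big\lfloor\frac{L\sqrt\nu\,\Delta}{6400\varepsilon^2}\Big\rfloor.$$

If $\varepsilon^2>10^{-6}\mu\Delta$, the second term in the theorem is at most $1000$ times the first, so the first chain suffices. Otherwise the second term is the larger one, and we use the second chain. If the chosen $T$ is zero, the claimed bound is vacuous for small $c_0$. ∎

## 7 Conclusion

For weakly convex smooth losses and a convex regularizer, the ADMM penalty can be lowered from order $L$ to order $\sqrt{\mu L}$. With a simple penalty schedule, ADMM then has optimal round complexity among span methods. One tangential predictor per round keeps this complexity under the accuracy conditions of Theorem 1.

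These results have three limitations. Algorithm 1 needs bounds on $\mu,L,\omega$ and $r$, and its numerical constants have not been optimized. For $L<1000\mu$, we locate the fixed-penalty threshold only within an additive $\mu$. Finally, optimality refers to the classes in Assumptions 1 and 2. On the smaller class with a fixed Hessian Lipschitz constant and $h=0$, other methods are faster as $\varepsilon\to0$ [13].

## References

[1] D. Krishnamoorthy and V. Kungurtsev. Sensitivity assisted alternating directions method of multipliers for distributed statistical learning. arXiv:2009.05845.

[2] S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.*, 2011.

[3] M. Hong, Z.-Q. Luo and M. Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM J. Optim.*, 2016.

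[4] G. Li and T. K. Pong. Douglas–Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems. *Math. Program.*, 2016.

[5] Y. Wang, W. Yin and J. Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. *J. Sci. Comput.*, 2019.

[6] A. Themelis and P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.*, 2020.

[7] K. Guo, D. Han and X. Yuan. Convergence analysis of Douglas–Rachford splitting method for "strongly + weakly" convex programming. *SIAM J. Numer. Anal.*, 2017.

[8] R. F. Barber and E. Y. Sidky. Convergence for nonconvex ADMM, with applications to CT imaging. arXiv:2006.07278.

[9] P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control*, 2017.

[10] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 2011.

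[11] A. Mokhtari, W. Shi, Q. Ling and A. Ribeiro. DQM: Decentralized quadratically approximated alternating direction method of multipliers. *IEEE Trans. Signal Process.*, 2016.

[12] Z. Frangella, T. Diamandis, B. Stellato and M. Udell. On the (linear) convergence of generalized Newton inexact ADMM. arXiv:2302.03863.

[13] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Accelerated methods for nonconvex optimization. *SIAM J. Optim.*, 2018.

[14] W. Kong, J. G. Melo and R. D. C. Monteiro. Complexity of a quadratic penalty accelerated inexact proximal point method for solving linearly constrained nonconvex composite programs. *SIAM J. Optim.*, 2019.

[15] D. Kim and J. A. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *J. Optim. Theory Appl.*, 2021.

[16] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points II: first-order methods. *Math. Program.*, 2021.

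[17] D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019; arXiv:1901.11224.

[18] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

[19] B. He and X. Yuan. On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. *Numer. Math.*, 2015.

[20] M. Hong, D. Hajinezhad and M.-M. Zhao. Prox-PDA: The proximal primal-dual algorithm for fast distributed nonconvex optimization and learning over networks. *ICML*, 2017.

[21] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
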